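# A short proof of Gfrerer's criteria for metric pseudo-(sub)regularity of multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gfrerer's theorem on closed multifunctions between Banach spaces, which characterizes directional metric pseudo-regularity, and gives a sufficient condition for pseudo-subregularity, in terms of $\varepsilon$-normals to the graph. For sufficiency we assume that the range space is Asplund, or that the multifunction is the sum of a $C^1$ mapping and a multifunction whose graph is a finite union of closed convex sets. This includes every setting of the original theorem. Necessity requires no such assumption. One elementary lemma on Lipschitz functions replaces the separate arguments for the different settings, and the proof of the theorem uses neither the fuzzy sum rule nor polyhedral calculus.

**Key words.** Metric regularity, subregularity, $\varepsilon$-normals, Ekeland's variational principle, Asplund space

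**AMS subject classification.** 49J53 49J52 90C48

## 1 Introduction

Metric regularity of a multifunction $M:X\rightrightarrows Y$ near a point $(\bar x,\bar y)$ of its graph means that, for some $\kappa>0$,
$$\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x))\tag{1}$$
for all $(x,y)$ close to $(\bar x,\bar y)$. Metric subregularity asks for (1) only with $y=\bar y$. General accounts can be found in [10, 13]. To handle degenerate constraints, Gfrerer [9] introduced *metric pseudo-(sub)regularity*, in which $\kappa$ may blow up like a power of $1/\|x-\bar x\|$. His main theorem [9, Theorem 1] gives dual criteria for the directional versions of these properties.

The sufficiency proof in [9] applies Ekeland's principle and then branches. For Asplund spaces $X$ and $Y$ it invokes the fuzzy sum rule, and for Fréchet smooth $Y$ it differentiates the norm. For $M=F+S$ with $F$ smooth, it uses two lemmas from [8] if $S$ is generalized polyhedral and convex calculus if $S$ is convex. The branches are then revisited for subregularity. Related criteria have been obtained through slopes [11, 14], with coderivative versions in Asplund spaces, and the order-one case of Gfrerer's theorem is applied in [12]. We know of no other proof covering all the settings of [9].

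Our proof has a single line of argument. We construct the multiplier from a Lipschitz value function on $Y$, and all we need is that this function is almost supported by an affine function on some small ball (Lemma 1). This takes a few lines when $Y$ is Asplund, and is immediate when the function is a minimum of finitely many convex functions. Everything after that is common to all settings and to both regularity properties. The tools are Ekeland's principle, the Hahn–Banach theorem and the definition of an Asplund space. As a by-product, $X$ may be any Banach space when $Y$ is Asplund, and in the representation $M=F+S$ the graph of $S$ may be any finite union of closed convex sets.

Several ingredients are borrowed. The first use of Ekeland's principle, the freezing of the weights and the test points in the necessity proof follow [9]. Passing from subgradients of a value function to normals is a classical technique for distance functions; see [2, 13]. The Asplund half of Lemma 1 is known. It follows from Fabian's density theorem for Fréchet subgradients [6], and it is a one-sided form of the affine approximation property of [1]. We prove it directly by looking along a segment of almost maximal slope, a device from differentiability theory [1, 7]. Our contribution is the reduction of the whole theorem to this lemma.

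Section 2 collects the definitions, Section 3 contains the two lemmas, and Section 4 states and proves the theorem. Section 5, which is not needed for the theorem, recovers the variant with regular normals noted in [9, Remark 1].

All spaces are real Banach spaces. We write $\mathscr B_X$ and $\mathscr S_X$ for the closed unit ball and the unit sphere of $X$. As in [9], the norm of a product lies between the maximum and the sum of the norms of the components.

## 2 Preliminaries

For $\varepsilon\ge0$ and $z\in\Omega\subset Z$, the set of *$\varepsilon$-normals* is
$$\hat N_\varepsilon(z;\Omega):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{\Omega\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon\Big\}.\tag{2}$$
It is empty by convention if $z\notin\Omega$. The elements of $\hat N:=\hat N_0$ are the *regular normals*.

A space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Every space with an equivalent Fréchet smooth norm is Asplund [5].

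We use Ekeland's principle [4] in the following form. If $f$ is continuous and bounded below on a complete metric space $(E,\varrho)$ and $a\in E$, then there is $e_0\in E$ such that
$$f(e_0)+\varrho(e_0,a)\le f(a),\qquad f(e_0)\le f(e)+\varrho(e,e_0)\quad\forall e\in E.$$

For $w\in Z$ and $\varepsilon,\delta>0$ put
$$V_{\varepsilon,\delta}(w):=\big\{z\in\varepsilon\mathscr B_Z\ \big|\ \big\|\,\|w\|z-\|z\|w\,\big\|\le\delta\|z\|\|w\|\big\}.$$
Nonzero vectors $z_k$ *tend to $0$ in direction $w$* if $z_k\to0$ and $\|w\|z_k/\|z_k\|\to w$. Equivalently, each $V_{\varepsilon,\delta}(w)$ contains $z_k$ for large $k$, and then it contains $z_k$ even in its interior. This property survives perturbations of size $o(\|z_k\|)$.

From now on, $M_i:X\rightrightarrows Y_i$, $i=1,\dots,s$, are multifunctions with closed graphs, $Y:=Y_1\times\dots\times Y_s$ and $M(x):=M_1(x)\times\dots\times M_s(x)$. We fix $(\bar x,\bar y)\in\operatorname{gph}M$ and $\gamma=(\gamma_1,\dots,\gamma_s)$ with $\gamma_i\ge1$. For $x\ne\bar x$ define a linear isomorphism $A(x)$ of $Y$ and a weighted residual by
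$$A(x)y:=\big(\|x-\bar x\|^{1-\gamma_i}y_i\big)_{i=1}^s,\qquad R(x,y):=\sum_{i=1}^s\|x-\bar x\|^{1-\gamma_i}\,\mathrm d(y_i,M_i(x)).$$
Note that $\|A(x)^{-1}\|\le s$ whenever $0<\|x-\bar x\|\le1$.

**Definition 1** ([9]). Let $(u,v)\in X\times Y$.

1. $M$ is *metrically pseudo-regular of order $\gamma$ in direction $(u,v)$* near $(\bar x,\bar y)$ if there are $\varepsilon,\delta,\kappa>0$ such that
$$\mathrm d(x,M^{-1}(y))\le\kappa R(x,y)\tag{3}$$
whenever $(x,y)\in(\bar x,\bar y)+V_{\varepsilon,\delta}(u,v)$, $x\ne\bar x$ and $\mathrm d(y_i,M_i(x))\le\delta\|x-\bar x\|^{\gamma_i}$ for all $i$.

2. $M$ is *metrically pseudo-subregular of order $\gamma$ in direction $u$* at $(\bar x,\bar y)$ if there are $\varepsilon,\delta,\kappa>0$ such that (3) holds with $y=\bar y$ whenever $x\in\bar x+V_{\varepsilon,\delta}(u)$, $x\ne\bar x$.

## 3 An approximate multiplier rule

**Lemma 1.** *Let $g:Y\to\mathbb R$ be $1$-Lipschitz and let $\sigma>0$. Assume that $Y$ is Asplund, or that $g$ is the minimum of finitely many convex $1$-Lipschitz functions $g_j$. Then there are $w_0\in Y$, $\rho>0$ and $\eta\in\mathscr B_{Y^*}$ such that $\|w_0\|+\rho<\sigma$ and*
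$$g(w)\ge g(w_0)+\langle\eta,w-w_0\rangle-\sigma\rho\qquad\forall w\in w_0+\rho\mathscr B_Y.\tag{4}$$

*Proof.* Let $B$ be the open ball of radius $\sigma$ about $0$. If $g=\min_jg_j$, the finitely many closed sets $\{g=g_j\}$ cover $B$. Hence one of them contains a ball $w_0+\rho\mathscr B_Y$ with $\|w_0\|+\rho<\sigma$, and any subgradient $\eta$ of that $g_j$ at $w_0$ will do.

If $Y$ is Asplund, put
$$q(e):=\sup_{w\in B}\ \limsup_{t\downarrow0}\frac{g(w+te)-g(w)}t .$$
This function is positively homogeneous and $|q(e)|\le\|e\|$. Integrating the derivative of $g$ along a segment gives
$$g(w')-g(w)\le q(w'-w)\qquad\forall w,w'\in B.\tag{5}$$
Applying (5) to the steps from $w$ to $w+te$ to $w+te+te'$, with $t$ small, shows that $q$ is subadditive. Thus $q$ is convex and $1$-Lipschitz, and it has a Fréchet derivative $\eta\in\mathscr B_{Y^*}$ at some point $e$. Choose $\theta>0$ with
$$q(e-h)\le q(e)-\langle\eta,h\rangle+\sigma\theta/2\qquad\forall h\in\theta\mathscr B_Y.$$
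By the definition of $q(e)$, there are $w_0\in B$ and $t>0$ with $\|w_0\|+t(\|e\|+\theta)<\sigma$ and
$$g(w_0+te)\ge g(w_0)+tq(e)-t\sigma\theta/2.$$
For $\|h\|\le\theta$, (5) now yields
$$g(w_0+th)\ge g(w_0+te)-tq(e-h)\ge g(w_0)+\langle\eta,th\rangle-\sigma t\theta.$$
This is (4) with $\rho:=t\theta$. □

The next lemma produces a multiplier near any point where a mapping is small compared with the distance to its zeros.

**Lemma 2.** *Let $\Omega\subset Z$ be closed and let $H$ be a $C^1$ mapping from an open set containing $\Omega$ into $Y$. Assume that $Y$ is Asplund, or that $\Omega$ is a finite union of closed convex sets. Let $a\in\Omega$, $\lambda>0$ and $0<\varepsilon<1$ be such that $\|H(a)\|<\varepsilon\lambda$ and $H$ has no zero $z\in\Omega$ with $\|z-a\|<\lambda$. Then there are $z_1\in\Omega$ and $\eta\in\mathscr B_{Y^*}$ such that*
$$\|z_1-a\|<\lambda,\qquad0<\|H(z_1)\|<\varepsilon\lambda,\qquad\langle\eta,H(z_1)\rangle\ge(1-\varepsilon)\|H(z_1)\|,\tag{6}$$
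$$\langle\eta,H(z)-H(z_1)\rangle\ge-6\varepsilon\|z-z_1\|\qquad\text{for all }z\in\Omega\text{ near }z_1.\tag{7}$$

*Proof.* Ekeland's principle gives $z_0\in\Omega$ such that $h_0:=H(z_0)$ satisfies
$$\|h_0\|+\varepsilon\|z_0-a\|<\varepsilon\lambda,\qquad\|h_0\|\le\|H(z)\|+\varepsilon\|z-z_0\|\quad\forall z\in\Omega.$$
In particular $\|z_0-a\|<\lambda$, and so $h_0\ne0$. Let $T:=\nabla H(z_0)$ and $L(z):=h_0+T(z-z_0)$. Take a closed ball $U$ about $z_0$ on which $H-L$ is $\varepsilon$-Lipschitz. On $\Omega_0:=\Omega\cap U$ we have $\|L(z)\|\ge\|h_0\|-2\varepsilon\|z-z_0\|$, and therefore
$$\varphi(z,w):=\|L(z)+w\|+3\varepsilon\|z-z_0\|\ \ge\ \|h_0\|-\|w\|+\varepsilon\|z-z_0\|.\tag{8}$$

The value function $g(w):=\inf_{z\in\Omega_0}\varphi(z,w)$ is $1$-Lipschitz, and $g(w)\le\|h_0\|+\|w\|$. Since $\varphi$ is jointly convex, its infimum over a nonempty convex piece of $\Omega_0$ is convex in $w$. Hence Lemma 1 applies to $g$ under either hypothesis. For $\sigma\in(0,1)$ let $w_0,\rho,\eta$ be as in that lemma, and put $W:=w_0+\rho\mathscr B_Y$.

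By (4), the function
$$\Theta(z,w):=\varphi(z,w)-\langle\eta,w-w_0\rangle$$
is at least $g(w_0)-\sigma\rho$ on $\Omega_0\times W$. It is less than $g(w_0)+\sigma\rho$ at some point $(z',w_0)$. Ekeland's principle, started there, gives $(z_1,w_1)\in\Omega_0\times W$ with
$$\Theta(z_1,w_1)+2\sigma\|w_1-w_0\|<g(w_0)+\sigma\rho,\tag{9}$$
$$\Theta(z_1,w_1)\le\Theta(z,w)+\varepsilon\|z-z_1\|+2\sigma\|w-w_1\|\qquad\forall(z,w)\in\Omega_0\times W.\tag{10}$$
From (9) we get $\|w_1-w_0\|<\rho$, so $w_1\in\operatorname{int}W$ and $\|w_1\|<\sigma$. We also get $\varphi(z_1,w_1)\le g(w_0)+2\rho\le\|h_0\|+2\sigma$, so $\varepsilon\|z_1-z_0\|\le3\sigma$ by (8). Thus $(z_1,w_1)\to(z_0,0)$ as $\sigma\downarrow0$. For small $\sigma$, therefore, $z_1\in\operatorname{int}U$, the first two relations in (6) hold, and $2\sigma\|T\|\le\varepsilon$.

It remains to test (10) twice. First take $z\in\Omega$ near $z_1$ and $w:=w_1-T(z-z_1)$. This leaves $L(z)+w$ unchanged, so
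$$\langle\eta,T(z-z_1)\rangle\ge-(4\varepsilon+2\sigma\|T\|)\|z-z_1\|\ge-5\varepsilon\|z-z_1\|.$$
Since $H-L$ is $\varepsilon$-Lipschitz on $U$, (7) follows.

Next take $z:=z_1$ and $w:=w_1-th_1$, where $h_1:=L(z_1)+w_1$ and $t>0$ is small. This gives $\langle\eta,h_1\rangle\ge(1-2\sigma)\|h_1\|$. As $\sigma\downarrow0$, both $h_1$ and $H(z_1)$ tend to $h_0\ne0$, while $\|\eta\|\le1$. Hence the last relation in (6) holds for small $\sigma$. □

## 4 Pointbased criteria for metric pseudo-(sub)regularity

For sufficiency we make the following assumption.

**(A)** At least one of the following holds:

1. $Y$ is Asplund.
2. $M=F+S$, where $F:X\to Y$ is $C^1$ near $\bar x$ and $\operatorname{gph}S$ is a finite union of closed convex sets.

Assumption (A1) of [9] implies (A). Its first two alternatives ($X$ and $Y$ Asplund; $Y$ Fréchet smooth) fall under the first case. Its third ($M=F+S$ with $S$ generalized polyhedral or closed convex) falls under the second.

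By a *critical sequence* we mean a collection of sequences $\varepsilon_k\downarrow0$, $t_k\downarrow0$, $(u_k,v_k)\in\mathscr S_{X\times Y}$, $x_k^*\in X^*$ and $y_k^*\in\mathscr S_{Y^*}$ such that $u_k\ne0$, $x_k^*\to0$ and
$$\big(x_k^*,-A(x_k)^*y_k^*\big)\in\hat N_{\varepsilon_k}\big((x_k,y_k);\operatorname{gph}M\big),\qquad(x_k,y_k):=(\bar x,\bar y)+t_k(u_k,v_k).\tag{11}$$

**Theorem 1** (Gfrerer [9, Theorem 1], with (A) in place of (A1)). *Let $M$, $(\bar x,\bar y)$ and $\gamma$ be as in Section 2, and let $(u,v)\in X\times Y$.*

1. *If (A) holds and no critical sequence satisfies*
$$\|(u,v)\|(u_k,v_k)\to(u,v),\tag{12}$$
*then $M$ is metrically pseudo-regular of order $\gamma$ in direction $(u,v)$ near $(\bar x,\bar y)$.*

2. *If (A) holds and no critical sequence satisfies both*
$$\|u_k\|\to1,\qquad\|u\|u_k\to u,\qquad t_k^{1-\gamma_i}v_{ki}\to0\quad(i=1,\dots,s)\tag{13}$$
*and*
$$y_k\ne\bar y,\qquad\frac{\langle y_k^*,A(x_k)(y_k-\bar y)\rangle}{\|A(x_k)(y_k-\bar y)\|}\to1,\tag{14}$$
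*then $M$ is metrically pseudo-subregular of order $\gamma$ in direction $u$ at $(\bar x,\bar y)$.*

3. *If some critical sequence satisfies (12), then $M$ is not metrically pseudo-regular of order $\gamma$ in direction $(u,v)$ near $(\bar x,\bar y)$.*

*Proof.* We treat the first two parts together. Suppose that the regularity property in question fails. Negating Definition 1 with $\varepsilon=1/k$, $\delta=1/k^2$ and $\kappa=k^2$ gives points $(a_k,b_k)$ with $r_k:=\|a_k-\bar x\|>0$. In part 1, $(a_k,b_k)-(\bar x,\bar y)$ tends to $0$ in direction $(u,v)$. In part 2, $b_k=\bar y$ and $a_k-\bar x$ tends to $0$ in direction $u$. In both parts $R_k:=R(a_k,b_k)$ satisfies
$$\mathrm d(a_k,M^{-1}(b_k))>k^2R_k,\qquad0<R_k\le sr_k/k^2.\tag{15}$$
Indeed, $R_k=0$ would give $b_k\in M(a_k)$, contrary to the first inequality. The upper bound comes from the restriction on $\mathrm d(y_i,M_i(x))$ in part 1, and from $\mathrm d(a_k,M^{-1}(\bar y))\le r_k$ in part 2. Put $A_k:=A(a_k)$ and choose $c_k\in M(a_k)$ with $\|A_k(c_k-b_k)\|<2R_k$.

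If $Y$ is Asplund, set $F:=0$ and $S:=M$. Let $X_0$ be a closed ball about $\bar x$ such that $F$ is $C^1$ around $X_0$ and $\ell$-Lipschitz on $X_0$. For large $k$ we apply Lemma 2 with
$$\Omega:=\operatorname{gph}S\cap(X_0\times Y),\qquad H(x,p):=A_k(F(x)+p-b_k),$$
$$a:=(a_k,c_k-F(a_k)),\qquad\lambda:=kR_k,\qquad\varepsilon:=2/k.$$
Its hypotheses hold by (15), because every zero $(x,p)\in\Omega$ of $H$ has $x\in M^{-1}(b_k)$. We obtain $(x_k,p_k)\in\Omega$ and $\eta_k\in\mathscr B_{Y^*}$. Put $y_k:=F(x_k)+p_k\in M(x_k)$ and $h_k:=A_k(y_k-b_k)$. By (6), $\|x_k-a_k\|<kR_k$ and $0<\|h_k\|<2R_k$. Together with (15) and the last relation in (6), this gives
$$\|x_k-a_k\|=o(r_k),\qquad\|y_{ki}-b_{ki}\|=o(r_k^{\gamma_i}),\qquad\frac{\langle\eta_k,h_k\rangle}{\|h_k\|}\to1.\tag{16}$$
For large $k$ we have $x_k\in\operatorname{int}X_0$. The map $(x,y)\mapsto(x,y-F(x))$ is $(2+\ell)$-Lipschitz on $X_0\times Y$ and sends the part of $\operatorname{gph}M$ in this set into $\Omega$. Hence (7) yields
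$$(0,-A_k^*\eta_k)\in\hat N_{12(2+\ell)/k}\big((x_k,y_k);\operatorname{gph}M\big).$$

We now move the weights from $a_k$ to $x_k$. Since $\|x_k-\bar x\|/r_k\to1$, the diagonal operators $D_k:=A_kA(x_k)^{-1}$ tend to the identity in norm. By (16), $\|\eta_k\|\to1$, so $\mu_k:=\|D_k^*\eta_k\|\to1$. Set
$$x_k^*:=0,\qquad y_k^*:=D_k^*\eta_k/\mu_k,\qquad\varepsilon_k:=12(2+\ell)/(k\mu_k),$$
and write $(x_k,y_k)-(\bar x,\bar y)=t_k(u_k,v_k)$ with $t_k>0$ and $(u_k,v_k)\in\mathscr S_{X\times Y}$. Then $A(x_k)^*y_k^*=A_k^*\eta_k/\mu_k$, so (11) holds. Along a subsequence on which $t_k$ and $\varepsilon_k$ decrease, we have a critical sequence.

In part 1, (16) shows that $(x_k,y_k)-(a_k,b_k)=o(r_k)$, and $r_k\le\|(a_k,b_k)-(\bar x,\bar y)\|$. The direction is therefore preserved, which is (12).

In part 2, (16) shows that $x_k-\bar x$ tends to $0$ in direction $u$, that $t_k/r_k\to1$, and that $t_k^{1-\gamma_i}v_{ki}=t_k^{-\gamma_i}(y_{ki}-\bar y_i)\to0$. This gives (13). Moreover, $y_k\ne\bar y$ because $h_k\ne0$, and the quotient in (14) equals
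$$\frac{\langle\eta_k,h_k\rangle}{\mu_k\|D_k^{-1}h_k\|}\to1.$$
In both parts we have contradicted the hypothesis.

For part 3, suppose that a critical sequence satisfies (12) and that $M$ is pseudo-regular with constants $\varepsilon,\delta,\kappa$. Fix $k$ so large that $\|x_k-\bar x\|\le1$ and $(x_k,y_k)$ is interior to $(\bar x,\bar y)+V_{\varepsilon,\delta}(u,v)$. Choose $e\in\mathscr S_Y$ with $\langle y_k^*,e\rangle\ge1/2$, and put $y(\tau):=y_k-\tau A(x_k)^{-1}e$ for $\tau>0$. Since $y_k\in M(x_k)$, we have
$$\mathrm d(y_i(\tau),M_i(x_k))\le\tau\|x_k-\bar x\|^{\gamma_i-1}.$$
Thus $R(x_k,y(\tau))\le s\tau$, and (3) applies at $(x_k,y(\tau))$ for small $\tau$. It provides $x(\tau)\in M^{-1}(y(\tau))$ with $\|x(\tau)-x_k\|\le2\kappa s\tau$. Also $\|y(\tau)-y_k\|\le s\tau$. Testing (11) with $(x(\tau),y(\tau))$, dividing by $\tau$ and letting $\tau\downarrow0$, we find
$$\tfrac12\le(2\kappa+1)\,s\,(\varepsilon_k+\|x_k^*\|).$$
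This is impossible for large $k$. □

**Remark 1.** The sequence constructed in part 2 satisfies $\mathrm d(x_k,M^{-1}(\bar y))>0$, by (15) and $\|x_k-a_k\|<kR_k$. It therefore suffices to exclude critical sequences with $x_k\notin M^{-1}(\bar y)$, as observed in [9, Remark 2].

## 5 Criteria with regular normals

In applications it is convenient to take $\varepsilon_k=0$. By [9, Remark 1] this is allowed in the first and third alternatives of (A1). We deduce it from the construction above, using two further classical results.

- *The fuzzy sum rule* ([6], [13, Theorem 2.33]). Let $Z$ be Asplund, and let a convex Lipschitz function $f$ have a local minimum on a closed set $\Omega$ at $z_0$. Then for every $\tau>0$ there are $z\in\Omega$ and $z'\in Z$ within $\tau$ of $z_0$ such that $0\in\partial f(z')+\hat N(z;\Omega)+\tau\mathscr B_{Z^*}$.
- *The Brøndsted–Rockafellar theorem* [3]. Let $f$ be a proper lower semicontinuous convex function on a Banach space. The functionals $\xi$ for which $f-\xi$ attains its infimum are norm dense among those for which $f-\xi$ is bounded below.

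**Lemma 3.** *Let $\Omega\subset Z$ be closed. Assume that $Z$ is Asplund, or that $\Omega$ is a finite union of closed convex sets. If $\varepsilon>0$ and $z^*\in\hat N_\varepsilon(z_0;\Omega)$, then there are points $z\in\Omega$ arbitrarily close to $z_0$ with $\mathrm d(z^*,\hat N(z;\Omega))<4\varepsilon$.*

*Proof.* We may assume $z_0=0$. Let $U$ be an arbitrarily small closed ball about $0$ such that $\langle z^*,z\rangle\le2\varepsilon\|z\|$ on $\Omega\cap U$. If $Z$ is Asplund, apply the fuzzy sum rule to $f:=2\varepsilon\|\cdot\|-z^*$.

Otherwise write $\Omega\cap U$ as a finite union of nonempty closed convex sets $P_j$, and consider the continuous functions
$$G_j(w,\xi):=\inf_{z\in P_j}\big(3\varepsilon\|z-w\|-\langle\xi,z\rangle\big),\qquad G:=\min_jG_j$$
on $Z\times Z^*$. As in Lemma 1, every neighborhood of $(0,z^*)$ contains a nonempty open set $O$ on which $G$ equals a single $G_j$. By the Brøndsted–Rockafellar theorem, the infimum defining $G_j$ is attained at some $z\in P_j$ for some $(w,\xi)\in O$.

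We may assume $\|\xi-z^*\|\le\varepsilon/2$. Then $G(w,\xi)\le3\varepsilon\|w\|$ implies $\|z\|\le12\|w\|$, so we may also assume $z\in\operatorname{int}U$. Let $\eta$ be a subgradient of the convex function $G_j(\cdot,\xi)$ at $w$; it satisfies $\|\eta\|\le3\varepsilon$. For $z'\in\Omega$ near $z$,
$$\langle\eta,z'-z\rangle\le G(w+z'-z,\xi)-G(w,\xi)\le-\langle\xi,z'-z\rangle.$$
Hence $\xi+\eta\in\hat N(z;\Omega)$, and $\|\xi+\eta-z^*\|<4\varepsilon$. □

**Corollary 1.** *Assume that both $X$ and $Y$ are Asplund, or that the second alternative of (A) holds. Then parts 1 and 2 of Theorem 1 and Remark 1 remain true with $\hat N$ in place of $\hat N_{\varepsilon_k}$ in (11).*

*Proof.* Take $F$, $S$, $\ell$ and the critical sequence from the proof of Theorem 1. Under the first hypothesis $X\times Y$ is Asplund; under the second we use the given representation $M=F+S$. In either case Lemma 3 applies to $\operatorname{gph}S$.

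On $\operatorname{int}X_0\times Y$, the map $\Phi(x,p):=(x,F(x)+p)$ is a $C^1$ diffeomorphism carrying $\operatorname{gph}S$ onto $\operatorname{gph}M$. The derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by $C:=2+\ell$. By (2), their adjoints carry $\varepsilon$-normals of either graph to $C\varepsilon$-normals of the other.

We pull the normal in (11) back to $\operatorname{gph}S$, apply Lemma 3, and push the result forward. Since $\nabla\Phi$ is continuous, we obtain points $(\hat x_k,\hat y_k)\in\operatorname{gph}M$, as close to $(x_k,y_k)$ as we wish, with regular normals within $5C^2\varepsilon_k$ of the normal in (11). Write these as $(\hat x_k^*,-A(\hat x_k)^*\hat y_k^*)$.

The map $A(\cdot)$ is continuous and $\|A(\hat x_k)^{-1}\|\le s$. So, if each new point is chosen close enough to the old one, then $\hat x_k^*\to0$ and $\|\hat y_k^*-y_k^*\|\to0$. For such a choice, (12) in part 1 persists, and so do (13), (14) and $x_k\notin M^{-1}(\bar y)$ in part 2. Dividing the normals by $\|\hat y_k^*\|$ and passing to a subsequence gives the required critical sequence. □

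## References

[1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal., 9 (1999), pp. 1092–1127.

[2] J. M. Borwein, S. Fitzpatrick, *Existence of nearest points in Banach spaces*, Canad. J. Math., 41 (1989), pp. 702–720.

[3] A. Brøndsted, R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[5] I. Ekeland, G. Lebourg, *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces*, Trans. Amer. Math. Soc., 224 (1976), pp. 193–216.

[6] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), pp. 51–56.

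[7] S. Fitzpatrick, *Differentiation of real-valued functions and continuity of metric projections*, Proc. Amer. Math. Soc., 91 (1984), pp. 544–548.

[8] H. Gfrerer, *On directional metric subregularity and second-order optimality conditions for a class of nonsmooth mathematical programs*, SIAM J. Optim., 23 (2013), pp. 632–665.

[9] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, Set-Valued Var. Anal., 22 (2014), pp. 79–115. Numbering refers to NuMa-Report 2012-10, Johannes Kepler University Linz.

[10] A. D. Ioffe, *Metric regularity and subdifferential calculus*, Russian Math. Surveys, 55 (2000), pp. 501–558.

[11] A. Y. Kruger, *Error bounds and metric subregularity*, Optimization, 64 (2015), pp. 49–79.

[12] W. Mao, J. J. Ye, *Directional optimality conditions for optimization problems in Asplund spaces*, preprint, arXiv:2608.26328 (2026).

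[13] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[14] H. V. Ngai, N. H. Tron, M. Théra, *Directional Hölder metric regularity*, J. Optim. Theory Appl., 171 (2016), pp. 785–819.
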